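\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs}

\newcommand{\scrE}{\mathscr{E}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\scrN}{\mathscr{N}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\Bh}{\mathfrak{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\title{A Stability Criterion for All Density Evolution Fixed Points of Multi-Edge Type Doubly-Generalized LDPC Codes Over BMS Channels}
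\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locally exponentially stable fixed points of density evolution are characterized for multi-edge type (MET) doubly-generalized low-density parity-check (D-GLDPC) ensembles over binary-input memoryless symmetric (BMS) channels. The component codes are arbitrary binary linear codes without idle bits. Puncturing and minimum distance $1$ are allowed, and the fixed point need not be error-free. A fixed point is exponentially stable if and only if the product of two explicit matrices of positive operators has spectral radius below $1$, and it is unstable if the radius exceeds $1$. When the noisy edge types form no cycle, the radius is that of a finite matrix built from Bhattacharyya parameters. The radius equals $1$ at every belief-propagation threshold of a continuous family of noisy channels, provided that no edge type is left without information.
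\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-edge type (MET) low-density parity-check (LDPC) ensembles \cite{MET} were introduced largely to accommodate punctured bits and degree-$1$ variable nodes (VNs). Doubly-generalized LDPC (D-GLDPC) codes \cite{WF}, which build on Tanner's construction \cite{Tanner}, allow any linear block code at the VNs and at the check nodes (CNs). Their stability over the binary erasure channel (BEC) was analyzed in \cite{PFC}.

Paolini, Flanagan, Chiani and Fossorier \cite{PFCF} studied the combination of the two frameworks. They showed that stability of the erasure-free state of the belief-propagation (BP) decoder is governed by the inequality $\sigma(\bP(\epsilon)\bC)<1$, where $\sigma$ is the spectral radius and the two matrices enumerate weight-$2$ local codewords. Their theorem has four restrictions: the channel is the BEC, no bit is punctured, every local minimum distance is at least $2$, and only the erasure-free fixed point is considered. With minimum distance $1$, the erasure-free state is in general no longer a fixed point, so the third restriction is tied to the fourth.

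Over binary-input memoryless symmetric (BMS) channels, the stability criteria known to us concern special fixed points. At the error-free point, the condition for LDPC codes is due to Richardson, Shokrollahi and Urbanke \cite{RSU,RU04}. Its MET LDPC version appears in \cite{MET} and \cite[Ch.~7]{MCT}, and \cite{MET} also treats degree-$1$ VNs under structural assumptions. For protographs with degree-$1$ VNs, a sufficient spectral condition at a partially error-free point is given in \cite{Shutkov}, and double-exponential error decay, also with generalized nodes, is studied in \cite{PT}. Extensions at the error-free point to optimal decoding \cite{LU} and to larger alphabets \cite{LH} go in directions not pursued here. At the uninformative fixed point, the relevant condition is that of Kesten and Stigum \cite{KS,JM,ES}. Between these two extremes, Yu and Polyanskiy \cite{YP} proved that the nontrivial fixed point is unique and attracting for Ising models with pairwise interactions. Such uniqueness fails for LDPC codes.

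In this paper, we remove all four restrictions of \cite{PFCF}. We prove that any fixed point of density evolution (DE), over any BMS channels, is exponentially stable if and only if $\sigma(\bP\bC)<1$, and is unstable if $\sigma(\bP\bC)>1$. The entries of $\bP$ and $\bC$ are now positive operators on functions of one variable. The conditions of \cite{PFCF} and \cite{RSU} and the Kesten--Stigum condition for low-density generator-matrix codes are special cases. We also show that the tangency of EXIT curves at a BEC threshold has an exact counterpart on BMS channels: under two nondegeneracy assumptions, $\sigma(\bP\bC)=1$ at every BP threshold. All results concern the DE recursion on symmetric densities, not codes of finite length. At radius exactly $1$, a fixed point is not exponentially stable, but it may or may not attract.

Several ingredients have precedents. We describe a channel by its minimum mean-square error (MMSE) under all priors. Ordering these curves is the $\chi^2$ form of the less noisy order \cite{MP}, whose compatibility with decoding operations is used in \cite{SW,RP}. The sums of squared covariances in our formula for the radius are a form of the spin-glass susceptibility, which the cavity method uses as a heuristic stability test \cite{MM}. Lemma~\ref{lem:walk} adapts the large-deviation step of \cite{RSU}, and Lemma~\ref{lem:radius} uses a drift inequality of the kind familiar from Markov chains \cite{MT}.

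\section{Preliminary Definitions}\label{sec:def}

\subsection{MET D-GLDPC Code Ensemble Definition}\label{sec:ensemble}

We use the ensembles of \cite{PFCF}. The sets $\scrE=\{1,\dots,n_e\}$, $\scrF_V$ and $\scrF_C$ of edge, VN and CN types are finite. A node of type $\nu$ has a binary generator matrix $G_\nu$ of full row rank. It maps a local information word $U$ to the local codeword $UG_\nu$, whose positions are the \emph{sockets} of the node. Each socket has an edge type, and the VN and CN sockets of each type are joined by a uniformly random matching. The information words of the VNs form a codeword when every CN sees a local codeword. As in \cite{PFCF}, there are no idle bits, i.e., no $G_\nu$ has a zero column. The local minimum distances are arbitrary.

Let $q_{\nu,l}$ be the number of type-$l$ sockets of a node of type $\nu$. Let $\lambda_{\gamma,l}$ and $\rho_{\delta,l}$ be the fractions of type-$l$ edges attached to VNs of type $\gamma$ and to CNs of type $\delta$. They are positive exactly when the node has a socket of type $l$, and terms with $q_{\nu,l}=0$ are omitted from all sums. We write $\scrS_\nu(l,m)$ for the set of ordered pairs $(i,j)$ of distinct sockets such that $i$ has type $l$ and $j$ has type $m$.

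The $p$-th information bit of a VN of type $\gamma$ is sent through a BMS channel $\mathsf c_{\gamma,p}$. These channels may differ from one another. A punctured bit is one whose channel is useless.

\subsection{BMS Channels and Their Profiles}

Every BMS channel is equivalent to one that draws a reliability $D\in[0,1]$, flips its input with probability $(1-D)/2$, and outputs $D$ together with the resulting bit \cite[Ch.~4]{MCT}. We identify the channel with the law $\mathsf x$ of $D$, called its \emph{density}. The point masses $\Delta_0$ and $\Delta_1$ are the \emph{useless} and the \emph{perfect} density. The Bhattacharyya parameter is $\Bh(\mathsf x)=\int\sqrt{1-D^2}\,\mathsf x(dD)$.

The \emph{profile} of $\mathsf x$ is the function
\begin{equation}\label{eq:profile}
g_{\mathsf x}(s):=\int\frac{1-D^2}{1-(1-s)D^2}\,\mathsf x(dD),\qquad 0<s\le1 .
\end{equation}
By Bayes' rule, a $\pm1$ variable of variance $s$ observed through $\mathsf x$ has MMSE $s\,g_{\mathsf x}(s)$. We have $0\le g_{\mathsf x}\le1$, and the profile of a BEC is its erasure probability.

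Let $\scrH$ be the Banach space of continuous functions $h$ on $(0,1]$ with
\[
\|h\|:=\sup_{0<s\le1}\sqrt s\,|h(s)|<\infty .
\]
Two of its elements are used throughout:
\[
\varphi(s):=s,\qquad w(s):=s^{-1/2}.
\]
On $\scrH^{n_e}$ we take the largest of the component norms. Inequalities are pointwise and componentwise. We write $\bone$ for the all-one vector and $\bone_l$ for the $l$-th unit vector. A positive operator $\boldsymbol L$ on $\scrH^{n_e}$ has norm $\|\boldsymbol L(w\bone)\|$ and spectral radius $\sigma(\boldsymbol L):=\lim_n\|\boldsymbol L^n\|^{1/n}=\inf_n\|\boldsymbol L^n\|^{1/n}$. If $\boldsymbol L$ is block triangular, its spectral radius is the largest of those of its diagonal blocks.

A \emph{state} $\bx=(\mathsf x_1,\dots,\mathsf x_{n_e})$ is a vector of densities, and $g_{\bx}$ is its vector of profiles. The states $\bDelta_0$ and $\bDelta_1$ have all components useless and all components perfect, respectively. We set
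\[
d(\bx,\bx'):=\|g_{\bx}-g_{\bx'}\|\le1 .
\]
This is a metric, because expanding \eqref{eq:profile} in powers of $1-s$ recovers all even moments of $D$. The integrand of \eqref{eq:profile}, multiplied by $\sqrt s$, extends continuously to $[0,1]^2$, so weak convergence implies convergence in $d$. Since the set of states is weakly compact, $d$ induces exactly the weak topology. Its balls are convex.

\subsection{Links and Their Operators}

A \emph{link} consists of a uniformly distributed binary word $U$, two nonzero linear forms $X$ and $X'$ of $U$ (possibly equal), and an observation $Z$ of finitely many linear forms of $U$ through independent BMS channels. Put $\xi=(-1)^X$ and $\xi'=(-1)^{X'}$.

Let $\E_s$ denote expectation when $X$ is given the prior
\[
\pi_0=\tfrac12(1+\sqrt{1-s}),\qquad \pi_1=\tfrac12(1-\sqrt{1-s}),
\]
and the conditional law of $(U,Z)$ given $X$ is unchanged. Then $\Var\xi=4\pi_0\pi_1=s$. Under this law, put $\kappa=\Cov(\xi,\xi'\mid Z)$ and $v=\Var(\xi'\mid Z)$. The \emph{operator of the link} is
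\begin{equation}\label{eq:K}
(Kh)(s):=\frac1s\,\E_s\Big[\frac{\kappa^2}{v}\,h(v)\Big],
\end{equation}
where terms with $v=0$ are read as $0$. Translating $U$ by a word on which $X=1$ shows that the law of $(\kappa^2,v)$ is unchanged if $\pi_0$ and $\pi_1$ are exchanged. Lemma~\ref{lem:link} will show that $K$ is bounded on $\scrH$.

Suppose that the sockets of a node of type $\nu$ receive independent messages, with density $\mathsf y_l$ at each socket of type $l$. Two distinct sockets $i$ and $j$ define a link: $U$ is the local information word, $X$ and $X'$ are the bits at $i$ and $j$, and $Z$ consists of the messages at all other sockets and, for a VN, the channel outputs. Denote its operator by $K^{(\nu)}_{i,j}(\by)$. The $n_e\times n_e$ operator matrices $\bP(\by)$ and $\bC(\bx)$ have entries
\begin{align}
P^{l,m}(\by)&:=\sum_{\gamma\in\scrF_V}\frac{\lambda_{\gamma,l}}{q_{\gamma,l}}\sum_{(i,j)\in\scrS_\gamma(l,m)}K^{(\gamma)}_{i,j}(\by),\label{eq:P}\\
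C^{l,m}(\bx)&:=\sum_{\delta\in\scrF_C}\frac{\rho_{\delta,l}}{q_{\delta,l}}\sum_{(i,j)\in\scrS_\delta(l,m)}K^{(\delta)}_{i,j}(\bx).\label{eq:C}
\end{align}

\section{Density Evolution and BP Decoder Stability}\label{sec:main}

Consider the channel from the bit at socket $i$ of a node of type $\nu$ to everything the node observes except the message entering at $i$. By linearity it is a BMS channel. Its density $\Phi^{(\nu)}_i(\by)$ is that of the extrinsic BP message leaving socket $i$. The VN update is
\[
f_V(\by)_l:=\sum_{\gamma\in\scrF_V}\frac{\lambda_{\gamma,l}}{q_{\gamma,l}}\sum_{i\text{ of type }l}\Phi^{(\gamma)}_i(\by),
\]
and the CN update $f_C$ is defined in the same way with $\rho_{\delta,l}$. DE for the VN-to-CN messages is the recursion
\begin{equation}\label{eq:DE}
\bx^{\ell+1}=f(\bx^\ell),\qquad f:=f_V\circ f_C .
\end{equation}
For erasure densities, this is the EXIT recursion of \cite{PFCF}. Define
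\[
\bJ(\bx):=\bP(f_C(\bx))\,\bC(\bx),\qquad \bJ_n(\bx):=\bJ(f^{n-1}(\bx))\cdots\bJ(f(\bx))\,\bJ(\bx).
\]

\begin{lemma}\label{lem:mvt}
The map $f$ is jointly continuous in the state and the channels. For all states $\bx,\bx'$ and all $n\ge1$, pointwise in $s$,
\begin{equation}\label{eq:mvt}
g_{f^n(\bx)}-g_{f^n(\bx')}=\int_0^1\bJ_n\big(\bx'+\tau(\bx-\bx')\big)\,(g_{\bx}-g_{\bx'})\,d\tau .
\end{equation}
\end{lemma}

The operators in \eqref{eq:mvt} are positive, so $f$ preserves the order of profiles. The decoder starts from $\bDelta_0$, which has the largest profile. Its profiles therefore decrease, and by compactness and continuity $f^\ell(\bDelta_0)$ converges to a fixed point $\bx^\infty$.

A fixed point $\bx^*$ is \emph{exponentially stable with rate} $r\in(0,1)$ if there is a constant $M$ such that $d(f^\ell(\bx),\bx^*)\le Mr^\ell d(\bx,\bx^*)$ for all $\ell$ and all $\bx$ in some neighborhood of $\bx^*$.

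Finally, let $A_n(\bx)$ be the nonnegative $n_e\times n_e$ matrix with entries
\[
A_n^{l,m}(\bx):=\big(J_n^{l,m}(\bx)\,\varphi\big)(1).
\]
By Lemma~\ref{lem:link}(d) below, this is the expected sum, over the paths of $n$ iterations from a type-$l$ edge to type-$m$ edges in the computation tree, of the squared covariance of the two end bits given the observations that enter the path from the side. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a MET D-GLDPC ensemble as in Section~\ref{sec:ensemble}, with arbitrary local minimum distances, puncturing patterns and BMS channels. Let $\bx^*$ be any fixed point of \eqref{eq:DE}, and put $\by^*=f_C(\bx^*)$ and
\[
\sigma^*:=\sigma\big(\bP(\by^*)\,\bC(\bx^*)\big).
\]
\begin{enumerate}
\item[(i)] The fixed point is exponentially stable if and only if $\sigma^*<1$. In that case, $\sigma^*$ is the infimum of the possible rates.
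\item[(ii)] If $\sigma^*>1$, there are $\eta>0$ and $\bDelta\in\{\bDelta_0,\bDelta_1\}$ such that, for every $t\in(0,1]$,
\[
\limsup_{\ell\to\infty}\,d\big(f^\ell((1-t)\bx^*+t\bDelta),\,\bx^*\big)\ge\eta .
\]
In particular, $\bx^*$ is neither Lyapunov stable nor a local attractor.
\item[(iii)] We have
\begin{equation}\label{eq:twosided}
\sigma^*=\sup_{n\ge1,\ l\in\scrE}A_n^{l,l}(\bx^*)^{1/n}=\inf_{n\ge1}\|\bJ_n(\bx^*)\|^{1/n},
\end{equation}
and $\sigma^*$ is a continuous function of the pair (channels, fixed point).
\end{enumerate}
\end{theorem}

By \eqref{eq:twosided}, paths of some finite length decide stability whenever $\sigma^*\ne1$.

The edge types that carry perfect messages contribute only a finite matrix. Let
\[
\scrE_V=\{l:\mathsf x^*_l=\Delta_1\},\qquad \scrE_C=\{l:\mathsf y^*_l=\Delta_1\}.
\]
At the fixed point, let $\beta^{(\nu)}_{i,j}$ be the Bhattacharyya parameter of the message leaving socket $i$ when the message entering socket $j$ is erased. Replacing each $K^{(\nu)}_{i,j}$ in \eqref{eq:P} and \eqref{eq:C} by $\beta^{(\nu)}_{i,j}$ gives numerical matrices $\hat P$, indexed by $\scrE_V\times\scrE_C$, and $\hat C$, indexed by $\scrE_C\times\scrE_V$. Call the types outside $\scrE_V$ \emph{noisy}, and let $\bJ_{\rm noisy}$ be the corresponding diagonal block of $\bJ(\bx^*)$. An empty block has spectral radius $0$.

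\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] $\sigma^*=\max\{\sigma(\hat P\hat C),\sigma(\bJ_{\rm noisy})\}$. If the digraph with arcs $\{l\to m:J^{l,m}(\bx^*)\ne0\}$ has no loop or cycle of noisy types, then $\sigma^*=\sigma(\hat P\hat C)$.
\item[(b)] If all local minimum distances are at least $2$, then $\bDelta_1$ is a fixed point, and there $\sigma^*=\sigma(\hat P\hat C)$. In this case $\beta^{(\nu)}_{i,j}=0$ unless some local codeword $uG_\nu$ has support $\{i,j\}$. If it does, $\beta^{(\nu)}_{i,j}$ equals $1$ for a CN and $\prod_{p:u_p=1}\Bh(\mathsf c_{\nu,p})$ for a VN.
\item[(c)] If all channels and all components of $\bx^*$ are erasure densities, then $\sigma^*$ is the spectral radius of the Jacobian matrix of the EXIT recursion at $\bx^*$.
\end{enumerate}
\end{corollary}

When every channel is a BEC with erasure probability $\epsilon$, the matrices in (b) are the matrices $\bP(\epsilon)$ and $\bC$ of \cite{PFCF}. A punctured bit contributes a factor $1$ in place of $\epsilon$.

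Next, let the channels depend continuously on a real parameter $\vartheta$. Call $\vartheta_0$ a \emph{threshold} if $\bx^\infty(\vartheta)$ is discontinuous at $\vartheta_0$, or if its set of perfect components is not constant on any neighborhood of $\vartheta_0$. This includes the usual BP threshold.

\begin{corollary}\label{cor:threshold}
Suppose that no component of $\bx^*=\bx^\infty(\vartheta_0)$ is useless. Then, at $\vartheta_0$,
\[
\lim_{\ell\to\infty}d\big(f^\ell(\bDelta_0),\bx^*\big)^{1/\ell}=\sigma^*\le1 .
\]
If, in addition, $\vartheta_0$ is a threshold and the set of perfect channels $\mathsf c_{\gamma,p}$ does not depend on $\vartheta$, then $\sigma^*=1$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main} and of Its Corollaries}\label{sec:proof}

After proving Lemma~\ref{lem:mvt}, we show that $\|\bJ_n\|$ is upper semicontinuous and that $A_n$ is continuous. Through \eqref{eq:mvt}, the first quantity bounds DE from above near a fixed point, and the second bounds it from below. The central step, Lemma~\ref{lem:radius}, shows that the two bounds have the same exponential rate.

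\subsection{Proof of Lemma \ref{lem:mvt}}

Consider a link. Let $Y$ be a further observation of $X'$ through a channel $\mathsf y$, and let $\Phi(\mathsf y)$ be the density of the channel from $X$ to $(Z,Y)$. Since $\xi'$ takes only two values,
\begin{equation}\label{eq:regression}
\E_s[\xi\mid Z,\xi']=\E_s[\xi\mid Z]+\frac{\kappa}{v}\big(\xi'-\E_s[\xi'\mid Z]\big).
\end{equation}
Conditioning also on $Y$ does not change the left-hand side. The law of total variance therefore gives
\[
\E_s\Var(\xi\mid Z,Y)=\E_s\Var(\xi\mid Z,\xi')+\E_s\Big[\frac{\kappa^2}{v^2}\Var(\xi'\mid Z,Y)\Big].
\]
Given $Z$, the mean of $\Var(\xi'\mid Z,Y)$ is $v\,g_{\mathsf y}(v)$. Dividing by $s$, we obtain
\begin{equation}\label{eq:affine}
g_{\Phi(\mathsf y)}=g_{\Phi(\Delta_1)}+Kg_{\mathsf y}.
\end{equation}

For fixed input reliabilities, the density leaving a socket has finite support and depends weakly continuously on these reliabilities. The density $\Phi^{(\nu)}_i$ is its average under the product of the input densities. Hence $\Phi^{(\nu)}_i$ is continuous, and it extends to a multilinear map of signed measures with one argument per input.

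Along the segment $\bx'+\tau(\bx-\bx')$, all densities produced in $n$ iterations are thus polynomials in $\tau$. Their derivatives have total mass zero, so each is a multiple of a difference of two densities. If $\by_\tau$ is the input to a node, the Leibniz rule and \eqref{eq:affine} give
\[
\frac{d}{d\tau}\,g_{\Phi^{(\nu)}_i(\by_\tau)}=\sum_{j\ne i}K^{(\nu)}_{i,j}(\by_\tau)\,\frac{d}{d\tau}\,(g_{\by_\tau})_{m(j)},
\]
where $m(j)$ is the type of socket $j$. Summing over sockets, composing the $2n$ half-iterations and integrating over $\tau$ proves \eqref{eq:mvt}. \hfill$\square$

\subsection{Properties of Links}

Write the observation of a link as $Z=(\mathbf D,z)$, where $\mathbf D$ lists the reliabilities and $z$ the received bits. Define the $2\times2$ matrix $T=T(\mathbf D,z)$ by
\[
T_{ab}=\Pr(X'=b,\ z\mid X=a,\ \mathbf D).
\]
Its entries are polynomials in $\mathbf D$. Let $W_a=T_{a0}+T_{a1}$ and $\langle F\rangle=\E_{\mathbf D}\sum_zF(T(\mathbf D,z))$, so that $\langle W_0\rangle=\langle W_1\rangle=1$. Put
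\[
N=\pi_0W_0+\pi_1W_1,\qquad
Q=T_{00}T_{11}+T_{01}T_{10}+\frac{\pi_0}{\pi_1}T_{00}T_{01}+\frac{\pi_1}{\pi_0}T_{10}T_{11}.
\]
The posterior law of $(X,X')$ is $\pi_aT_{ab}/N$. Hence $\kappa=s\det T/N^2$ and $v=sQ/N^2$, and \eqref{eq:K} becomes
\begin{equation}\label{eq:explicit}
(Kh)(s)=\Big\langle\frac{(\det T)^2}{NQ}\,h\Big(\frac{sQ}{N^2}\Big)\Big\rangle .
\end{equation}
Here and below, terms with $\det T=0$ are read as $0$. Note that $|\det T|\le Q$ and $|\det T|\le W_0W_1$.

Call $T$ \emph{rigid} if it is nonsingular and either diagonal or antidiagonal, and define
\[
\alpha:=(K\varphi)(1)=\E_1[\kappa^2],\qquad
\beta:=\big\langle\sqrt{W_0W_1}\ 1\{T\text{ rigid}\}\big\rangle .
\]
The words $U$ of positive likelihood are the solutions of the linear equations given by the observations of reliability $1$. The support of $T$ is therefore empty or an affine subspace of $\mathbb F_2^2$. In particular, \emph{a nonsingular $T$ with a zero entry is rigid}.

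\begin{lemma}\label{lem:link}
The operator of a link has the following properties.
\begin{enumerate}
\item[(a)] $K$ is a positive operator on $\scrH$ with $\|K\|\le1$.
\item[(b)] $\alpha s\le(K\varphi)(s)\le8\alpha s^{-2}$. The number $\alpha$ is continuous in the channels of the link, and $\alpha=0$ only if $K=0$.
\item[(c)] The function $\Psi(s):=\sqrt s\,(Kw)(s)$ extends continuously to $s=0$, with $\Psi(0)=\beta$. It is jointly upper semicontinuous in $s\in[0,1]$ and the channels of the link.
\item[(d)] The product $K_1K_2$ of two link operators is the operator of a link with observation $(Z_1,Z_2)$ and matrix $T_1T_2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By \eqref{eq:explicit}, $\Psi(s)=\langle\psi(s,T)\rangle$, where
\begin{equation}\label{eq:psi}
\psi(s,T):=\frac{(\det T)^2}{Q^{3/2}}\le|\det T|^{1/2}\le\sqrt{W_0W_1}.
\end{equation}
By the Cauchy--Schwarz inequality, $\Psi\le1$. Continuity of $Kh$ follows by dominated convergence.

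(b) By \eqref{eq:explicit}, $(K\varphi)(s)=s\langle(\det T)^2/N^3\rangle$. At $s=1$, $N$ equals $\bar N=(W_0+W_1)/2$. Average the expression with the equal one obtained by exchanging $\pi_0$ and $\pi_1$. Convexity of $N^{-3}$ then gives the lower bound. The upper bound follows from $N\ge2\pi_1\bar N\ge s\bar N/2$. The function $(\det T)^2/\bar N^3$ is at most $\bar N$, so it is continuous in $T$, and hence $\alpha$ is continuous in the channels. If $\alpha=0$, then $\det T=0$ almost everywhere, and $K=0$.

(c) Set $\psi(0,T)=|\det T|^{1/2}$ if $T_{00}T_{01}=0$, and $\psi(0,T)=0$ otherwise. As $s\to0$, we have $Q\to|\det T|$ in the first case and $Q\to\infty$ in the second. So $\psi$ is continuous in $s\in[0,1]$ for each $T$. A nonzero value of $\psi(0,T)$ occurs exactly for rigid $T$, where it equals $\sqrt{W_0W_1}$. Dominated convergence gives $\Psi(s)\to\beta$.

The function $\psi$ is jointly continuous where $s>0$, using \eqref{eq:psi} at singular $T$. It is also jointly continuous where $s=0$ and $T_{00}T_{01}>0$. At all other points it equals its continuous majorant $|\det T|^{1/2}$. It is therefore jointly upper semicontinuous and bounded. The portmanteau theorem, applied to the product of the point mass at $s$ and the law of $\mathbf D$, gives the claim for $\Psi$.

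(d) Take $(U_1,U_2)$ uniform on the subspace $X_1'=X_2$, with $X=X_1$ and $X'=X_2'$. Since $X_1'$ and $X_2$ are nonzero forms, both $U_1$ and $U_2$ remain uniform. The two halves are independent given the shared bit, so $T=T_1T_2$. For the same reason, \eqref{eq:regression} for the first link remains valid after conditioning on $(U_2,Z_2)$. Thus
\[
\Cov(\xi_1,\xi_2'\mid Z_1,Z_2)=\frac{\kappa_1}{v_1}\Cov(\xi_2,\xi_2'\mid Z_1,Z_2).
\]
Given $Z_1$, the second link has prior variance $v_1$. The operator of the new link therefore maps $h$ to
\[
\frac1s\,\E_s\Big[\frac{\kappa_1^2}{v_1^2}\,v_1\,(K_2h)(v_1)\Big]=(K_1K_2h)(s).
\]
\end{IEEEproof}

By (d), each entry of $\bJ_n(\bx)$ is a finite nonnegative combination of link operators. The coefficients and the linear forms are fixed, and the channels of these links depend continuously on $\bx$ and on the $\mathsf c_{\gamma,p}$. By (b), $A_n$ is continuous in these arguments, and for every vector $\ba\ge0$,
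\begin{equation}\label{eq:harnack}
s\,A_n(\bx)\ba\le\big(\bJ_n(\bx)(\varphi\ba)\big)(s)\le8s^{-2}A_n(\bx)\ba .
\end{equation}
By (c), $\|\bJ_n(\bx)\|=\|\bJ_n(\bx)(w\bone)\|$ is the maximum over the compact set $\scrE\times[0,1]$ of a jointly upper semicontinuous function. Hence $\|\bJ_n\|$ is upper semicontinuous in the state and the channels.

The next lemma relates the behavior at $s=0$ to that at $s=1$.

\begin{lemma}\label{lem:walk}
Given a finite set of links and $\varepsilon\in(0,1)$, there is $R<\infty$ such that every sequence of $n$ links from the set satisfies
\[
(K_1\cdots K_n\varphi)(1)\ge(1-\varepsilon)^n e^{-3R\sqrt n}\,\beta_1\cdots\beta_n .
\]
\end{lemma}

\begin{IEEEproof}
We may discard the links with $\beta=0$. For each remaining link, the weights $\sqrt{W_0W_1}\,1\{T\text{ rigid}\}/\beta$ define a probability law on the pairs $(\mathbf D,z)$. For rigid $T$, put $L=\frac12\ln(W_0/W_1)$. Choose $R$ so that $|L|\le R$ has probability at least $1-\varepsilon$ under each of these laws.

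Two hyperplanes do not cover a binary vector space, so some word has $X=X'=1$. Translation by this word permutes the values of $z$ and exchanges both the rows and the columns of $T$. It preserves the law just defined and the shape of $T$ (diagonal or antidiagonal), and it changes the sign of $L$.

Now consider $T=T_1\cdots T_n$ with all factors rigid. Then $T$ is rigid, and $\sqrt{W_0W_1}$ is the product of the corresponding quantities for the factors. Moreover $L=\sum_k\pm L_k$, with signs determined by the shapes. Finally,
\[
\frac{(\det T)^2}{\bar N^3}=\frac{\sqrt{W_0W_1}}{\cosh^3L}\ge\sqrt{W_0W_1}\,e^{-3|L|}.
\]
Keeping only these terms gives $(K_1\cdots K_n\varphi)(1)\ge\beta_1\cdots\beta_n\,\tilde\E\,e^{-3|L|}$, where $\tilde\E$ refers to the product of the $n$ laws.

With probability at least $(1-\varepsilon)^n$, all $|L_k|\le R$. Given the shapes and the values $|L_k|$, the $L_k$ are independent and symmetric. On this event, the conditional mean of $|L|$ is therefore at most $R\sqrt n$. Jensen's inequality completes the proof.
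\end{IEEEproof}

\subsection{The Spectral Radius}

In this subsection, $\bJ=\bJ(\bx^*)$ and $A_n=A_n(\bx^*)$. Note that $\bJ_n(\bx^*)=\bJ^n$.

\begin{lemma}\label{lem:radius}
$\sigma(\bJ)=\Lambda$, where $\Lambda:=\sup_{n,l}(A_n^{l,l})^{1/n}$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:harnack}, $\bJ^n(\varphi\bone_l)\ge A_n^{l,l}\varphi\bone_l$. Iterating gives $\sigma(\bJ)\ge\Lambda$. The lower bound in \eqref{eq:harnack} also gives
\begin{equation}\label{eq:super}
A_{n+k}\ge A_nA_k .
\end{equation}

For the reverse inequality, consider the digraph with an arc $l\to m$ when $J^{l,m}\ne0$, or equivalently when $A_1^{l,m}>0$. Its strongly connected components put $\bJ$ in block triangular form, and the diagonal blocks of $\bJ^n$ are the powers of those of $\bJ$. We may therefore assume that the digraph is strongly connected. For $l\ne m$, \eqref{eq:super} gives a $k$ with $A_k^{m,l}>0$, and then $A_n^{l,m}A_k^{m,l}\le A^{l,l}_{n+k}\le\Lambda^{n+k}$. Hence there is a constant $M_0$ such that
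\begin{equation}\label{eq:entries}
A_n^{l,m}\le M_0\Lambda^n\qquad\text{for all }l,m\text{ and }n\ge1 .
\end{equation}

\emph{Step 1: small $s$.} Let $B$ be the matrix with entries $B^{l,m}=\lim_{s\to0}\sqrt s\,(J^{l,m}w)(s)$. By Lemma~\ref{lem:link}(c), it is obtained from $\bJ$ by replacing each link operator by its $\beta$. Lemma~\ref{lem:walk} gives $A_n\ge(1-\varepsilon)^ne^{-3R\sqrt n}B^n$. Since $\varepsilon$ is arbitrary, \eqref{eq:entries} implies $\sigma(B)\le\Lambda$.

Fix $r>\theta>\Lambda$ and put $\ba=\sum_{n\ge0}\theta^{-n}B^n\bone$. Then $\ba\ge\bone$ and $B\ba=\theta(\ba-\bone)$. Write $\omega=w\ba$ and $\phi=\varphi\bone$, so that $\phi\le\omega$. By the definition of $B$, there is $s_0\in(0,1)$ such that
\begin{equation}\label{eq:tail}
\bJ\omega\le\theta\omega\quad\text{on }(0,s_0).
\end{equation}
Since $\bJ\omega$ is bounded on $[s_0,1]$, there is also a constant $M_1$ such that
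\begin{equation}\label{eq:drift}
\bJ\omega\le\theta\omega+M_1\phi\quad\text{on }(0,1].
\end{equation}

\emph{Step 2: the orbit of $\phi$.} Let $H_k=\sum_{n=0}^kr^{-n}\bJ^n\phi$, and let $\mu_k<\infty$ be the least constant with $H_k\le\mu_k\omega$. By \eqref{eq:harnack} and \eqref{eq:entries}, $H_k\le M_2\omega$ on $[s_0,1]$, with $M_2$ independent of $k$. On $(0,s_0)$, \eqref{eq:tail} gives
\[
H_k\le H_{k+1}=\phi+r^{-1}\bJ H_k\le(1+\mu_k\theta/r)\,\omega .
\]
Thus $\mu_k\le\max\{M_2,\,1+\mu_k\theta/r\}$, which implies $\mu_k\le M_3:=\max\{M_2,\,r/(r-\theta)\}$. In particular, $\bJ^n\phi\le M_3r^n\omega$ for all $n\ge0$.

\emph{Step 3: the orbit of $\omega$.} Iterating \eqref{eq:drift}, we obtain
\[
\bJ^n\omega\le\theta^n\omega+M_1\sum_{k=0}^{n-1}\theta^{n-1-k}\bJ^k\phi\le\Big(1+\frac{M_1M_3}{r-\theta}\Big)r^n\omega .
\]
Since $w\bone\le\omega$, this gives $\sigma(\bJ)\le r$. Now let $r$ decrease to $\Lambda$.
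\end{IEEEproof}

This proves \eqref{eq:twosided}. It also shows that $\sigma^*$ is both a supremum of continuous functions and an infimum of upper semicontinuous functions. Hence $\sigma^*$ is continuous, and part (iii) of the theorem follows.

\subsection{Stability and Instability}\label{sec:dynamics}

\emph{Upper estimate.} Let $r>\sigma^*$, and choose $n$ with $\|\bJ_n(\bx^*)\|<r^n$. By upper semicontinuity, this bound persists on a closed ball $\scrN$ centered at $\bx^*$, and for all channels close enough to the given ones. Since $\scrN$ is convex, \eqref{eq:mvt} gives
\begin{equation}\label{eq:upper}
d(f^n(\bx),f^n(\bx'))\le r^nd(\bx,\bx'),\qquad \bx,\bx'\in\scrN .
\end{equation}
Moreover, $f$ is globally Lipschitz, by \eqref{eq:mvt} and Lemma~\ref{lem:link}(a). If $r<1$, then $f^n$ maps $\scrN$ into itself. Hence $\bx^*$ is exponentially stable with every rate $r\in(\sigma^*,1)$.

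\emph{Lower estimate.} Let $0<r<\sigma^*$. By Lemma~\ref{lem:radius} and the continuity of $A_n$, there are $n$, $l$ and a closed ball $\scrN'$ of radius $\eta\in(0,1]$ centered at $\bx^*$ on which $A_n^{l,l}\ge r^n$. If $\mathsf x^*_l\ne\Delta_0$, take $\bDelta=\bDelta_0$ and $\varsigma=1$. Otherwise take $\bDelta=\bDelta_1$ and $\varsigma=-1$. For $t\in(0,1]$, run DE from $\bx^0=(1-t)\bx^*+t\bDelta$, and put
\[
h_k=\varsigma\,(g_{\bx^{kn}}-g_{\bx^*}).
\]
All components of $h_0$ are nonnegative. In the first case, the $l$-th component is $t(1-g_{\mathsf x^*_l}(s))\ge ts\int D^2\,\mathsf x^*_l(dD)$. In the second case it is $t\ge ts$. Hence $h_0\ge c_0\varphi\bone_l$ for some $c_0>0$.

By \eqref{eq:mvt}, \eqref{eq:harnack} and induction, $h_k\ge c_k\varphi\bone_l$ for all $k$, where
\[
c_{k+1}=c_k\int_0^1A_n^{l,l}\big(\bx^*+\tau(\bx^{kn}-\bx^*)\big)\,d\tau .
\]
Since $d\le1$, the points with $\tau\le\eta$ lie in $\scrN'$. Therefore $c_{k+1}\ge\eta r^nc_k>0$ for every $k$. If $\bx^{kn}\in\scrN'$, the whole segment lies in $\scrN'$, and $c_{k+1}\ge r^nc_k$. Evaluating $h_k$ at $s=1$ gives $d(\bx^{kn},\bx^*)\ge c_k$. Consequently, \emph{if the trajectory eventually stays in $\scrN'$}, there is $c>0$ such that
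\begin{equation}\label{eq:lower}
d(\bx^{kn},\bx^*)\ge c\,r^{kn}\qquad\text{for all }k .
\end{equation}

If $\sigma^*>1$, take $r>1$. Then \eqref{eq:lower} contradicts $d\le1$, so the trajectory is outside $\scrN'$ infinitely often. This proves (ii).

Finally, suppose that $\bx^*$ is exponentially stable with a rate $r_0<\sigma^*$. Take $r\in(r_0,\sigma^*)$ and $t$ small. The trajectory then converges to $\bx^*$ at rate $r_0$, which contradicts \eqref{eq:lower}. Every rate is therefore at least $\sigma^*$, and in particular exponential stability implies $\sigma^*<1$. Together with the upper estimate, this proves (i). \hfill$\square$

\subsection{Proof of Corollary \ref{cor:finite}}

(a) Let $i$ be a VN socket with type in $\scrE_V$, or a CN socket with type in $\scrE_C$. Its outgoing density is perfect, because it has positive weight in a perfect mixture. For each other socket $j$, the two nonnegative terms on the right of \eqref{eq:affine} must therefore vanish.

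If the density $\mathsf y$ entering at $j$ is not perfect, then $g_{\mathsf y}>0$ everywhere, and $Kg_{\mathsf y}=0$ forces $K=0$. It follows that $J^{l,m}(\bx^*)=0$ for $l\in\scrE_V$ and $m\notin\scrE_V$. So $\bJ(\bx^*)$ is block triangular, and its block on $\scrE_V$ involves only intermediate types in $\scrE_C$.

The vanishing of $g_{\Phi(\Delta_1)}$ means that $(Z,X')$ determines $X$. Thus, almost everywhere, each column of $T$ has at most one nonzero entry, and $T$ is rigid or has a zero row. For rigid $T$ we have $Q=|\det T|=W_0W_1$, while a zero row gives $W_0W_1=0$. Hence
\[
Kw=\big\langle\sqrt{W_0W_1}\big\rangle\,w=\beta^{(\nu)}_{i,j}\,w .
\]
The block on $\scrE_V$ is therefore a positive operator that maps $w\ba$ to $w\hat P\hat C\ba$, so its spectral radius is $\sigma(\hat P\hat C)$. If the noisy types contain no loop or cycle, then $\bJ_{\rm noisy}$ is nilpotent.

(b) Each socket bit is determined by the other socket bits, so $f_C$ and $f_V$ both fix $\bDelta_1$, and (a) applies. Given the bits at all sockets except $i$ and $j$, the word $U$ is known up to a word $u$ for which $uG_\nu$ is supported in $\{i,j\}$. There is at most one such nonzero $u$, and its codeword has support exactly $\{i,j\}$. If there is none, the bit at $i$ is known. Otherwise, the two candidates for $U$ are distinguished only by the independent channel outputs on the support of $u$, of which a CN has none. The Bhattacharyya parameters of independent observations multiply.

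(c) With erasure observations, all nonzero entries of $T$ are equal. A nonsingular $T$ is then rigid, with $Q=|\det T|=N^2$, and \eqref{eq:explicit} gives $Kh=\beta h$. Thus $\bJ$ acts as a numerical matrix at every erasure state. Since the profiles of such states are their erasure probabilities, \eqref{eq:mvt} identifies this matrix as the Jacobian. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:threshold}}

The distances $d(f^\ell(\bDelta_0),\bx^*)$ decrease to $0$. By \eqref{eq:upper}, the upper limit of their $\ell$-th roots is at most $\sigma^*$. Since no component of $\bx^*$ is useless, the lower estimate applies with $\bDelta=\bDelta_0$ and $t=1$. By \eqref{eq:lower} and monotonicity, the lower limit is at least $\sigma^*$. As $d\le1$, it follows that $\sigma^*\le1$.

Now assume that the set of perfect channels is fixed and that $\sigma^*<1$. We show that $\vartheta_0$ is not a threshold. Take $r\in(\sigma^*,1)$ in \eqref{eq:upper}, and write $f_\vartheta$ for the DE map at parameter $\vartheta$. As $\vartheta\to\vartheta_0$, we have $d(f^n_\vartheta(\bx^*),\bx^*)\to0$. For $\vartheta$ near $\vartheta_0$, the map $f_\vartheta^n$ is therefore a contraction of $\scrN$ into itself. Its unique fixed point $\bx_\vartheta$ in $\scrN$ satisfies
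\[
d(\bx_\vartheta,\bx^*)\le\frac{d(f_\vartheta^n(\bx^*),\bx^*)}{1-r^n}\longrightarrow0 .
\]
Some iterate $f_{\vartheta_0}^k(\bDelta_0)$ lies in the interior of $\scrN$, and so does $f^k_\vartheta(\bDelta_0)$ for nearby $\vartheta$. Hence $\bx^\infty(\vartheta)=\bx_\vartheta$, and $\bx^\infty$ is continuous at $\vartheta_0$. In particular, its noisy components remain noisy near $\vartheta_0$.

An outgoing density is perfect exactly when the socket bit is a linear combination of the bits observed through perfect densities. Indeed, with positive probability all other observations have $D<1$, and they then exclude no word. The closed set of states that are perfect on $\scrE_V$ is thus invariant under every $f_\vartheta$. It contains $\bx^*$, and hence also $\bx_\vartheta=\lim_kf_\vartheta^{kn}(\bx^*)$. The set of perfect components is therefore constant near $\vartheta_0$. \hfill$\square$

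\section{Examples}\label{sec:examples}

We apply the criterion to three kinds of fixed points and then examine the case $\sigma^*=1$. The symbols $\circledast$ and $\boxtimes$ denote the usual combinations of densities at repetition and single parity-check (SPC) nodes. Edge-perspective degree distributions are written $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_j\rho_jx^{j-1}$.

\begin{example}[Minimum distance $1$]
Let all VNs have generator matrix
\[
G=\begin{bmatrix}1&1&0\\1&1&1\end{bmatrix},
\]
with both information bits sent through a channel $\mathsf c\ne\Delta_1$. The first two sockets have type $1$ and are attached to SPC nodes with degree distribution $\rho$. The third sockets have type $2$ and are joined in pairs by CNs of length $2$. The state $(\Delta_1,\mathsf c\circledast\mathsf c)$ is a fixed point, and $J^{2,2}=0$ because $P^{2,2}=C^{1,2}=0$. Corollary~\ref{cor:finite}(a) gives
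\[
\sigma^*=\rho'(1)\,\Bh\big(\mathsf c\boxtimes\mathsf c^{\circledast3}\big).
\]
Take $\rho(x)=(x+x^2)/2$. For the BEC with $\epsilon=0.6$, we get $\sigma^*=\frac32(\epsilon+\epsilon^3-\epsilon^4)=1.0296$. For the binary symmetric channel with crossover probability $0.1$, we get
\[
\sigma^*=\tfrac32\big(2\sqrt{0.6562\cdot0.0738}+0.54\sqrt{0.82\cdot0.18}\big)\approx0.971 .
\]
Both channels have Bhattacharyya parameter $0.6$, yet the fixed point is unstable for the first and stable for the second. With minimum distance $1$, the BMS condition therefore cannot be obtained by substituting $\Bh(\mathsf c)$ for $\epsilon$ in the BEC condition.
\end{example}

\begin{example}[Noisy fixed points of LDPC codes]
At a repetition node, $\xi'=\xi$, so $\kappa=v$. At an SPC node, $\xi'=\xi\zeta$, where $\zeta$ is the parity of the remaining sockets. If $\zeta$ is observed through the density $\mathsf z$, then $\kappa=\pm sD$ and $v=1-(1-s)D^2$, so that
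\begin{equation}\label{eq:spc}
(Kh)(s)=\int\frac{sD^2}{1-(1-s)D^2}\,h\big(1-(1-s)D^2\big)\,\mathsf z(dD).
\end{equation}
Consider any fixed point $\mathsf x^*$ of an ordinary $(\lambda,\rho)$ ensemble over a channel $\mathsf c$, and let $m_2=\int D^2\,\mathsf x^*(dD)$. Then \eqref{eq:spc} gives $\bC\varphi=\rho'(m_2)\varphi$, and the term $n=1$ of \eqref{eq:twosided} yields
\[
\sigma^*\ge\rho'(m_2)\sum_{i\ge2}\lambda_i(i-1)\int(1-D^2)^2\,\big(\mathsf c\circledast(\mathsf y^*)^{\circledast(i-2)}\big)(dD).
\]
The fixed point is unstable whenever the right-hand side exceeds $1$. For erasure densities, the bound holds with equality.
\end{example}

\begin{example}[The uninformative fixed point]
Consider a low-density generator-matrix ensemble. Punctured repetition VNs with degree distribution $\lambda$ are attached by type-$1$ edges to SPC nodes. Each SPC node has at least two type-$1$ sockets, and one type-$2$ socket leading to a degree-$1$ VN sent through $\mathsf c$. Let $\rho_2$ be the fraction of type-$1$ edges whose CN has exactly two type-$1$ sockets.

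At the fixed point $(\Delta_0,\mathsf c)$, the only nonzero entry of $\bP$ is $P^{1,1}$, which is $\lambda'(1)$ times the identity. Also $C^{1,1}=\rho_2K$, with $K$ given by \eqref{eq:spc} for $\mathsf z=\mathsf c$. Since $(Kh)(1)=h(1)\int D^2\,\mathsf c(dD)$, formula \eqref{eq:twosided} gives
\[
\sigma^*=\lambda'(1)\,\rho_2\int D^2\,\mathsf c(dD).
\]
This recovers the known Kesten--Stigum condition \cite{KS,ES}. Here $\bx^\infty=(\Delta_0,\mathsf c)$ and $\sigma^*$ can exceed $1$, so the hypothesis on useless components in Corollary~\ref{cor:threshold} is needed.
\end{example}

\begin{example}[Radius $1$]
For $\lambda(x)=x$ and $\rho(x)=x^2$ over the BEC with $\epsilon=1/2$, the erasure probability evolves as $x\mapsto x-x^2/2$. Since $f$ preserves order, the perfect state attracts every state. For $\lambda(x)=(x+x^2)/2$ and $\rho(x)=x^3$ with $\epsilon=2/3$, the recursion is $x\mapsto x+2x^2+O(x^3)$, and the perfect state is not an attractor. In both cases $\sigma^*=1$. Thus the spectral radius cannot characterize attraction alone, and the equivalence in \cite{PFCF} should also be read as a statement about exponential stability.
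\end{example}

\section{Conclusion}

The condition $\sigma(\bP\bC)<1$ has been shown to characterize exponential stability at every DE fixed point of a MET D-GLDPC ensemble without idle bits over BMS channels, with puncturing and minimum distance $1$ allowed. The perfect edge types contribute a finite matrix of Bhattacharyya parameters, and the full radius is the growth rate of squared covariances along paths. Under the hypotheses of Corollary~\ref{cor:threshold}, the same number is the convergence rate of the decoder and equals $1$ at each threshold. A classification of the attracting fixed points of radius $1$, and an extension to nonbinary alphabets, are not addressed here.

\end{document}
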